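\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Obj}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Crho}{\operatorname{C}_\rho}
\newcommand{\PAV}{\operatorname{PAV}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\fa}{\operatorname{fa}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\logit}{\operatorname{logit}}

\title{The PAV Algorithm Nearly Optimizes Binary Proper Scoring Rules\\ under General Shape Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a monotonicity constraint, the \emph{pool-adjacent-violators (PAV) algorithm} returns one solution that is optimal for all regular binary proper scoring rules. This extends to partial orders, but it is known to fail for unimodal constraints. We determine how much of it survives under an arbitrary constraint on the level sets of the solution. If the permitted level sets have a simple exchange property, then PAV, run on a suitable ordering, is within a factor $4$ of optimal for all rules at once. If they do not, no solution achieves any finite factor. The constant $4$ is sharp. For unimodal constraints on paths, trees and cycles, and for monotonicity of unknown direction, the best factor is exactly the golden ratio, and no constraint has a best factor strictly between $1$ and the golden ratio. The same results hold for \emph{log-likelihood-ratios}, with one solution serving every prior.
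\end{abstract}

\noindent\textbf{Key words.} pool-adjacent-violators algorithm, proper scoring rule, calibration, unimodal regression, simultaneous approximation

\section{Introduction}
The PAV algorithm \cite{ayer} is a standard tool for turning classifier scores into probabilities \cite{zadrozny}. One reason is that its user need not choose a cost function. Br\"ummer and du Preez \cite{bdp} proved that the PAV solution is the best monotonic one for every regular binary proper scoring rule, and, in log-likelihood-ratio form, for every prior. This paper extends their theorem from monotonicity to general shape constraints, with sharp constants.

The remainder of the introduction describes shape constraints (\S\ref{sec:cal}), scoring rules (\S\ref{sec:rules}) and the way PAV will be applied (\S\ref{sec:chain}). The problem and the main theorem are stated in \S\ref{sec:problem} and compared with earlier work in \S\ref{sec:previous}. The proof occupies \S\ref{sec:proof}. Log-likelihood-ratios are treated in \S\ref{sec:llr}, and \S\ref{sec:discussion} discusses the scope of the results.

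In summary, write $\varphi=(1+\sqrt5)/2$. For any shape constraint, the best factor that one solution can guarantee for all rules and priors lies in
\[
\{1\}\;\cup\;[\varphi,4]\;\cup\;\{\infty\}.
\]
We characterize the constraints in each of the three parts, and show that neither $\varphi$ nor $4$ can be improved.

\subsection{Calibration under shape constraints}\label{sec:cal}
There are two classes, the target $\theta_1$ and the non-target $\theta_2$. The inputs fall into \emph{cells} $t\in\T=\{1,\dots,T\}$, for example the distinct values of a score or of a vector of scores. A calibration assigns a target probability $p_t$ to each cell. A user with threshold $\eta\in(0,1)$ decides for the target on the \emph{level set}
\[
L_\eta(p)=\{t: p_t>\eta\}.
\]
A \emph{shape constraint} is a nonempty family $\F$ of subsets of $\T$, listing the permitted decision sets. Its feasible solutions are
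\[
K(\F)=\{p\in[0,1]^T : L_\eta(p)\in\F\text{ for all }0<\eta<1\}.
\]
In particular the indicator vector $\one_A$ is feasible for every $A\in\F$. Here are some examples.
\begin{enumerate}
\item The final segments of $1,\dots,T$ (including $\emptyset$) give $p_1\le\dots\le p_T$, the constraint of \cite{bdp}. The upper sets of a partial order give general isotonic regression.
\item The initial and final segments together give monotonicity of unknown direction.
\item For a graph $G$ on $\T$, let $\F_k(G)$ consist of the vertex sets that induce at most $k$ connected components, including $\emptyset$. Then $\F_1(G)$ gives \emph{unimodal} regression on $G$. On a path this is the usual rise-then-fall constraint.
\item If the cells are points of $\mathbb{R}^d$, the subsets cut out by convex sets give quasi-concave regression, and those cut out by half-spaces give linear decision boundaries.
\end{enumerate}

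\subsection{Regular binary proper scoring rules}\label{sec:rules}
We use the parametrization of \cite{bdp}. A \emph{regular binary proper scoring rule} (RBPSR) is specified by a probability measure $\rho$ on $(0,1)$:
\begin{equation}\label{eq:rule}
\Crho(\theta_1,q)=\int\frac{\one\{q\le\eta\}}{\eta}\,\rho(d\eta),\qquad
\Crho(\theta_2,q)=\int\frac{\one\{q>\eta\}}{1-\eta}\,\rho(d\eta).
\end{equation}
The uniform density gives the logarithmic rule, the density $6\eta(1-\eta)$ gives a multiple of the Brier rule, and a point mass gives the cost of hard decisions at one threshold. We put $0\cdot\infty=0$. Appendix~\ref{app} shows that our results do not depend on the treatment of ties, or on admitting point masses.

\subsection{Supervised, non-parametric calibration along a chain}\label{sec:chain}
The \emph{data} are a target weight $a_t\ge0$ and a non-target weight $b_t\ge0$ for each cell. In \cite{bdp} each cell holds one trial, and $(a_t,b_t)$ is $(v_1,0)$ or $(0,v_2)$ according to its label.

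A \emph{chain} is a nonempty family $\C$ of nested sets, $C_1\supsetneq\dots\supsetneq C_n$. A vector lies in $K(\C)$ exactly when it is $0$ outside $C_1$, is $1$ on $C_n$, and is constant on each layer $C_j\setminus C_{j+1}$, with values non-decreasing in $j$. Equivalently, $K(\C)$ is the convex hull of the vectors $\one_{C_j}$.

We write $\PAV(\C)\in K(\C)$ for the result of running PAV on the layers, in this order, with the weights in each layer added up. Layers of weight zero are skipped and then given any values that respect the order. The only fact about PAV that we use is the classical one \cite{barlow}: it solves the weighted least squares problem, so that $\PAV(\C)$ minimizes
\begin{equation}\label{eq:ls}
\sum_t \bigl(a_t(1-p_t)^2+b_tp_t^2\bigr)\quad\text{over }p\in K(\C).
\end{equation}

\section{Main optimization problem and result}\label{sec:problem}
The problem is the following.
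\begin{enumerate}
\item The input is a shape constraint $\F$ and data $(a_t,b_t)_{t\in\T}$.
\item Each RBPSR defines an objective
\[
\Obj_\rho(p)=\sum_{t}\bigl(a_t\Crho(\theta_1,p_t)+b_t\Crho(\theta_2,p_t)\bigr).
\]
\item For $c\ge1$, a solution $p\in K(\F)$ is \emph{$c$-optimal} if
\[
\Obj_\rho(p)\le c\,\Obj_\rho(q)\quad\text{for every RBPSR and every }q\in K(\F).
\]
Thus $p$ is fixed once, while its competitor $q$ may be tailored to the rule.
\item The \emph{best factor} $\kappa(\F)$ is the infimum of those $c$ for which all data admit a $c$-optimal solution. It is $\infty$ if there is no such $c$.
\end{enumerate}
The theorem of \cite{bdp} says that PAV is $1$-optimal when $\F$ is the chain of final segments.

Three properties of $\F$ govern the general case. It is a \emph{lattice} if it is closed under union and intersection. It is \emph{crossing} if it contains $\emptyset$ and $\T$, and contains $A\cup B$ and $A\cap B$ whenever $A,B\in\F$ satisfy $A\cap B\ne\emptyset$ and $A\cup B\ne\T$. It has the \emph{exchange property} if for all $A,B\in\F$ there are $A',B'\in\F$ with
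\begin{equation}\label{eq:exchange}
A\subseteq A'\subseteq A\cup B,\qquad A\cap B\subseteq B'\subseteq B,\qquad B'\subseteq A'.
\end{equation}
In words, the pair can be made nested by adding cells of $B\setminus A$ to $A$ and removing cells of $B\setminus A$ from $B$.

\begin{theorem}\label{th:main}
Let $\F$ be any shape constraint.
\begin{enumerate}
\item[(a)] If $\F$ has the exchange property, then for all data there is a chain $\C\subseteq\F$ such that $\PAV(\C)$ is $4$-optimal. Otherwise $\kappa(\F)=\infty$.
\item[(b)] The constant $4$ is sharp, already for unimodal regression: $\sup_G\kappa(\F_1(G))=4$, where $G$ ranges over finite graphs.
\item[(c)] If $\F$ is crossing, then for all data there is a chain $\C\subseteq\F$ such that $\PAV(\C)$ is $\varphi$-optimal.
\item[(d)] If $\F$ is a lattice, the same holds with factor $1$. Otherwise $\kappa(\F)\ge\varphi$.
\end{enumerate}
\end{theorem}

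Corollary~\ref{cor:examples} applies the theorem to the examples of \S\ref{sec:cal}:
\begin{center}
\begin{tabular}{ll}
\hline
constraint & best factor\\ \hline
monotonic in a given total or partial order & $1$ (known)\\
monotonic in an unknown direction & $\varphi$\\
unimodal on a path, tree or cycle & $\varphi$\\
unimodal on an arbitrary graph & at most $4$, with supremum $4$\\
at most $k$ components at each level, on any graph & at most $4$, for every $k$\\
quasi-concave on $\mathbb{R}^d$ & at most $4$, for every $d$\\
linear decision boundaries in $\mathbb{R}^2$ & $\infty$ in general\\ \hline
\end{tabular}
\end{center}

\section{Relationship of the result to previous work}\label{sec:previous}
Simultaneous optimality of isotonic regression for Bregman losses goes back to Barlow et al.\ \cite[Theorem~1.10]{barlow}. The theorem of \cite{bdp} covers all RBPSRs and adds independence of the prior. Hu, Tian and Yang \cite{hty} gave a shorter proof and a finite-sample guarantee.

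The closest work is that of Jordan, M\"uhlemann and Ziegel \cite{jmz}. They prove simultaneous optimality on partial orders for a wide class of functionals, so the first sentence of Theorem~\ref{th:main}(d) is known. They also show that simultaneous optimality is unattainable for unimodal regression. We know of no earlier result that bounds the loss caused by this failure, or that decides for which constraints it is bounded. The rest of Theorem~\ref{th:main} answers both questions.

Several of our tools are borrowed. The representation of scoring rules as mixtures over thresholds is due to Schervish \cite{schervish}; see also \cite{ehm}. Optimizing one level set at a time is the method of \cite{polonik,jmz}. Lemma~\ref{lem:pav} is the known chain case, and we prove it by a first-order argument like those of \cite{barlow,hty}. Lemma~\ref{lem:uncross} is a standard uncrossing argument in the manner of Topkis \cite{topkis}, and crossing families come from combinatorial optimization \cite{eg}.

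Building nested approximate solutions by doubling, and the constant $4$, are familiar from online bidding and incremental clustering \cite{chrobak,lin}. For a family closed under unions, the bound $4$ is a direct adaptation of that technique. The recurrence at the end of the proof of Theorem~\ref{th:four-sharp} is the bidding lower bound in \cite{chrobak}, where this proof is credited to Azar. Under the exchange property, however, nesting accumulates errors of both kinds, in opposite directions along the chain. To control both without losing more than $4$, we use the greedy construction of approximate Pareto sets \cite{dy}, observing that it makes both error sequences geometric. Similar two-sided discretizations are used in interpolation theory \cite{bk}.

\section{Proof of near-optimality of PAV}\label{sec:proof}
The proof has four parts. Theorem~\ref{th:reduce} reduces the problem to finding a good chain inside $\F$. Theorem~\ref{th:four} constructs such a chain from the exchange property. Theorem~\ref{th:golden} finds a better one in a crossing family. Theorems~\ref{th:infinite}, \ref{th:gap} and~\ref{th:four-sharp} give the matching lower bounds.

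\subsection{Decomposition into thresholds}
Write $a(A)=\sum_{t\in A}a_t$ and $b(A)=\sum_{t\in A}b_t$. For $\lambda>0$ define
\[
\miss(A)=a(\T\setminus A),\qquad \fa(A)=b(A),\qquad \cost_\lambda(A)=\miss(A)+\lambda\fa(A),
\]
and let $V_\F(\lambda)=\min_{A\in\F}\cost_\lambda(A)$. A set attaining this minimum is \emph{optimal at $\lambda$}. Put $\lambda(\eta)=\eta/(1-\eta)$. By \eqref{eq:rule},
\begin{equation}\label{eq:mix}
\Obj_\rho(p)=\int\frac1\eta\,\cost_{\lambda(\eta)}\bigl(L_\eta(p)\bigr)\,\rho(d\eta).
\end{equation}
We call $L_\eta(p)$ the \emph{level set of $p$ at $\lambda=\lambda(\eta)$}. These sets shrink as $\lambda$ grows.

\begin{lemma}\label{lem:threshold}
A solution $p\in K(\F)$ is $c$-optimal if and only if, for every $\lambda>0$, its level set $S$ at $\lambda$ satisfies $\cost_\lambda(S)\le cV_\F(\lambda)$.
\end{lemma}
\begin{proof}
For necessity, take $\rho$ to be a point mass and $q=\one_A$, with $A$ optimal at the corresponding $\lambda$. For sufficiency, note that the level set of any $q\in K(\F)$ at $\lambda$ costs at least $V_\F(\lambda)$, and integrate using \eqref{eq:mix}.
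\end{proof}

\begin{lemma}\label{lem:pav}
Let $\C$ be a chain. For every $\lambda>0$, the level set of $\PAV(\C)$ at $\lambda$ has cost $V_\C(\lambda)$.
\end{lemma}
\begin{proof}
Let $p=\PAV(\C)$, $\lambda=\lambda(\eta)$, $S=L_\eta(p)$ and $A\in\C$, and put $\xi=\one_A-\one_S$. We have $p=\int_0^1\one_{L_u(p)}\,du$, and $L_u(p)=S$ for all $u$ in some interval $[\eta,\eta+\varepsilon]$ with $\varepsilon>0$. Hence $p+\varepsilon\xi$ is still a convex combination of indicators of members of $\C$. Since $p$ minimizes \eqref{eq:ls},
\[
\sum_t\bigl((a_t+b_t)p_t-a_t\bigr)\xi_t\ge0 .
\]
Also $(\eta-p_t)\xi_t\ge0$ for every $t$, by the definition of $S$. Multiplying these inequalities by $a_t+b_t$ and adding them to the display gives
\[
0\le\sum_t\bigl((a_t+b_t)\eta-a_t\bigr)\xi_t=(1-\eta)\bigl(\cost_\lambda(A)-\cost_\lambda(S)\bigr).\qedhere
\]
\end{proof}

Call a chain $\C\subseteq\F$ \emph{$c$-good} if $V_\C(\lambda)\le cV_\F(\lambda)$ for all $\lambda>0$.

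\begin{theorem}\label{th:reduce}
For given data, a $c$-optimal solution exists if and only if $\F$ contains a $c$-good chain. If $\C$ is such a chain, then $\PAV(\C)$ is $c$-optimal.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:threshold}, the level sets of a $c$-optimal solution form a $c$-good chain. The last claim follows from Lemmas~\ref{lem:threshold} and~\ref{lem:pav}.
\end{proof}

We record two simple facts about good chains.
\begin{enumerate}
\item[(R1)] \emph{Finitely many thresholds suffice.} Suppose that for each finite $\Lambda\subset(0,\infty)$ some chain in $\F$ satisfies $V_\C\le cV_\F$ on $\Lambda$. Then a $c$-good chain exists. Otherwise we could choose a violating $\lambda$ for each of the finitely many chains, and let $\Lambda$ consist of these.
\item[(R2)] \emph{The classes are symmetric.} Replace every set by its complement and swap $a$ with $b$. The new cost of $\T\setminus A$ at $1/\lambda$ equals $\cost_\lambda(A)/\lambda$, so good chains correspond to good chains. Hence $\F$ and its family of complements have the same best factor.
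\end{enumerate}

\subsection{Selecting and nesting decision sets}
We first choose a few members of $\F$ whose errors are geometrically spaced. This needs no assumption on $\F$.

\begin{lemma}\label{lem:select}
There are $A_1,\dots,A_n\in\F$ such that for every $A\in\F$ some index $j$ satisfies
\[
\sum_{i\le j}\miss(A_i)\le4\miss(A)\qquad\text{and}\qquad\sum_{i\ge j}\fa(A_i)\le4\fa(A).
\]
\end{lemma}
\begin{proof}
Put $\mathcal{R}_1=\F$. While $\mathcal{R}_j$ is nonempty, let
\begin{align*}
x_j&=\min\{\miss(A):A\in\mathcal{R}_j\},\\
A_j&=\text{a minimizer of $\fa$ over }\{A\in\F:\miss(A)\le2x_j\},\\
\mathcal{R}_{j+1}&=\{A\in\F:\fa(A)<\tfrac12\fa(A_j)\}.
\end{align*}
A member of $\mathcal{R}_j$ attaining $x_j$ is a candidate for $A_j$. So $\fa(A_j)<\frac12\fa(A_{j-1})$ for $j\ge2$, and the construction stops, say with $\mathcal{R}_{n+1}=\emptyset$. Every member of $\mathcal{R}_{j+1}$ has smaller $\fa$ than $A_j$, so it was not a candidate for $A_j$. This gives $x_{j+1}>2x_j$ for $j<n$.

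Given $A\in\F$, let $j$ be the last index with $A\in\mathcal{R}_j$. Then $\miss(A)\ge x_j$ and $\fa(A)\ge\frac12\fa(A_j)$. Summing the two geometric series,
\[
\sum_{i\le j}\miss(A_i)\le2\sum_{i\le j}x_i\le4x_j\le4\miss(A),\qquad
\sum_{i\ge j}\fa(A_i)\le2\fa(A_j)\le4\fa(A).\qedhere
\]
\end{proof}

The exchange property concerns two sets. The next lemma extends it to any number.

\begin{lemma}\label{lem:nest}
Let $\F$ have the exchange property and let $A_1,\dots,A_n\in\F$. Then there are sets $C_1\supseteq\dots\supseteq C_n$ in $\F$ with
\begin{equation}\label{eq:sandwich}
\bigcap_{i\le j}A_i\;\subseteq\;C_j\;\subseteq\;\bigcup_{i\ge j}A_i\qquad(1\le j\le n).
\end{equation}
\end{lemma}
\begin{proof}
We give an algorithm that maintains sets $C_1,\dots,C_n\in\F$.

\smallskip\noindent\textbf{Initialization.} Set $C_j=A_j$ for all $j$.

\smallskip\noindent\textbf{Iteration.} Make passes $i=1,\dots,n-1$. In pass $i$, for $j=i+1,\dots,n$ in turn, replace $(C_i,C_j)$ by a pair $(C_i',C_j')$ supplied by \eqref{eq:exchange} with $A=C_i$ and $B=C_j$.

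\smallskip\noindent\textbf{Loop invariant.} For each $l$, the set $I_l=\bigcap_{h\le l}C_h$ never shrinks and the set $U_l=\bigcup_{h\ge l}C_h$ never grows. Indeed, a step on $(i,j)$ affects $I_l$ not at all if $l<i$, through $C_i$ if $i\le l<j$, and through $C_i\cap C_j$ if $l\ge j$. We have $C_i'\supseteq C_i$ and $C_i'\cap C_j'=C_j'\supseteq C_i\cap C_j$. Likewise the claim for $U_l$ follows from $C_j'\subseteq C_j$ and $C_i'\cup C_j'=C_i'\subseteq C_i\cup C_j$.

\smallskip\noindent\textbf{Termination.} During pass $i$ the set $C_i$ only grows, and each later $C_j$ is changed once, into a subset of $C_i$. So after this pass $C_i\supseteq U_{i+1}$. Later passes leave $C_i$ alone and do not enlarge $U_{i+1}$. The final sets are therefore nested, which means that $C_l=I_l=U_l$. The invariant now gives \eqref{eq:sandwich}.
\end{proof}

\begin{theorem}\label{th:four}
Let $\F$ have the exchange property. For all data there is a chain $\C\subseteq\F$ such that every $A\in\F$ is matched by some $C\in\C$ with
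\[
\miss(C)\le4\miss(A)\qquad\text{and}\qquad\fa(C)\le4\fa(A).
\]
In particular $\C$ is $4$-good.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:nest} to the sets of Lemma~\ref{lem:select}. By \eqref{eq:sandwich},
\[
\miss(C_j)\le\sum_{i\le j}\miss(A_i),\qquad\fa(C_j)\le\sum_{i\ge j}\fa(A_i).
\]
Given $A$, take $C=C_j$ with $j$ as in Lemma~\ref{lem:select}.
\end{proof}

\subsection{Uncrossing optimal sets}
\begin{lemma}\label{lem:uncross}
Let $\lambda_1<\dots<\lambda_n$. Suppose that $A\cup B$ and $A\cap B$ lie in $\F$ whenever $i<j$, $A$ is optimal at $\lambda_i$ and $B$ is optimal at $\lambda_j$. Then some chain in $\F$ contains an optimal set at each $\lambda_i$.
\end{lemma}
\begin{proof}
Choose $A_i$ optimal at $\lambda_i$, for all $i$, so as to maximize $\sum_i|A_i|^2$. Suppose that $A_i$ and $A_j$ are not nested, where $i<j$, and let $D=A_j\setminus A_i$. Then
\begin{align*}
0&\le\cost_{\lambda_i}(A_i\cup A_j)-\cost_{\lambda_i}(A_i)=\lambda_ib(D)-a(D)\\
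&\le\lambda_jb(D)-a(D)=\cost_{\lambda_j}(A_j)-\cost_{\lambda_j}(A_i\cap A_j)\le0 .
\end{align*}
So $A_i\cup A_j$ is optimal at $\lambda_i$ and $A_i\cap A_j$ is optimal at $\lambda_j$. Substituting them increases the sum of squares, a contradiction.
\end{proof}

By (R1), it follows that a lattice always contains a $1$-good chain. In a crossing family, uncrossing can fail only for two sets that are disjoint or that cover $\T$. Such sets must make many errors between them, and the identity $\varphi^{-1}+\varphi^{-2}=1$ turns this into a bound.

\begin{theorem}\label{th:golden}
A crossing family contains a $\varphi$-good chain, for all data.
\end{theorem}
\begin{proof}
Write $V=V_\F$, $\bar a=a(\T)$ and $\bar b=b(\T)$. Say that $A$ \emph{serves} $\lambda$ if $\cost_\lambda(A)\le\varphi V(\lambda)$. By (R1), it is enough to serve each $\lambda$ in a given finite set by a member of one chain.

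The sets $\emptyset$ and $\T$ can be added to any chain, and their costs are $\bar a$ and $\lambda\bar b$. Discard every $\lambda$ served by one of them. If nothing remains we are done. Otherwise $\bar a,\bar b>0$, and the remaining values $\lambda_1<\dots<\lambda_n$ satisfy
\[
\alpha_i:=\frac{V(\lambda_i)}{\bar a}<\varphi^{-1},\qquad
\beta_i:=\frac{V(\lambda_i)}{\lambda_i\bar b}<\varphi^{-1}.
\]
Since $V(\lambda)$ is non-decreasing and $V(\lambda)/\lambda$ is non-increasing, the $\alpha_i$ are non-decreasing and the $\beta_i$ are non-increasing. We make two observations.
\begin{enumerate}
\item[(i)] Any set $A$ optimal at $\lambda_n$ serves every $\lambda_i$ with $\alpha_i\ge\varphi^{-2}$, because
\[
\cost_{\lambda_i}(A)\le V(\lambda_n)<\varphi^{-1}\bar a\le\varphi V(\lambda_i).
\]
\item[(ii)] Any set $A$ optimal at $\lambda_1$ serves every $\lambda_i$ with $\beta_i\ge\varphi^{-2}$, because
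\[
\cost_{\lambda_i}(A)\le\frac{\lambda_i}{\lambda_1}V(\lambda_1)<\varphi^{-1}\lambda_i\bar b\le\varphi V(\lambda_i).
\]
\end{enumerate}
If $\alpha_1\ge\varphi^{-2}$ or $\beta_n\ge\varphi^{-2}$, then a single set serves all the $\lambda_i$. So assume that $\alpha_1,\beta_n<\varphi^{-2}$, and put
\[
I=\{1,n\}\cup\{i:\alpha_i<\varphi^{-2}\text{ and }\beta_i<\varphi^{-2}\}.
\]
For $i<j$ in $I$ we have $\alpha_i<\varphi^{-2}$ and $\beta_j<\varphi^{-2}$. If $A$ is optimal at $\lambda_i$ and $B$ at $\lambda_j$, then
\[
\miss(A)+\miss(B)\le(\alpha_i+\alpha_j)\bar a<\bar a,\qquad
\fa(A)+\fa(B)\le(\beta_i+\beta_j)\bar b<\bar b .
\]
The first inequality forces $A\cap B\ne\emptyset$ and the second forces $A\cup B\ne\T$. Hence $A\cup B$ and $A\cap B$ lie in $\F$. Lemma~\ref{lem:uncross} gives a chain with an optimal set at $\lambda_i$ for every $i\in I$. Since $1,n\in I$, this chain serves the other indices by (i) and (ii).
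\end{proof}

\subsection{Lower bounds}
Each of the following proofs chooses data and applies Lemma~\ref{lem:threshold} to a supposed $c$-optimal solution.

\begin{theorem}\label{th:infinite}
If $\kappa(\F)<\infty$, then $\F$ has the exchange property.
\end{theorem}
\begin{proof}
Suppose that all data admit a $c$-optimal solution. Let $A,B\in\F$ and $N>cT$. Set
\[
(a_t,b_t)=\begin{cases}(N,0)&t\in A\cap B,\\ (1,1)&t\in A\setminus B,\\ (0,0)&t\in B\setminus A,\\ (0,N)&t\notin A\cup B.\end{cases}
\]
Then $\cost_{1/N}(A)\le T/N$ and $\cost_N(B)\le T$. Let $A'\supseteq B'$ be the level sets of a $c$-optimal solution at $\lambda=1/N$ and $\lambda=N$. Both lie in $\F$, and $\cost_{1/N}(A')<1$ and $\cost_N(B')<N$.

At $\lambda=1/N$, omitting a cell of $A$ or including a cell outside $A\cup B$ costs at least $1$. So $A\subseteq A'\subseteq A\cup B$. At $\lambda=N$, omitting a cell of $A\cap B$ or including a cell outside $B$ costs at least $N$. So $A\cap B\subseteq B'\subseteq B$.
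\end{proof}

\begin{theorem}\label{th:gap}
If $\F$ is not a lattice, then $\kappa(\F)\ge\varphi$.
\end{theorem}
\begin{proof}
By (R2) we may assume that $X=A\cup B\notin\F$ for some $A,B\in\F$. Say that a set $S$ \emph{agrees with $X$ on $J$} if $S\cap J=X\cap J$. Choose an inclusion-minimal $J\subseteq\T$ on which no member of $\F$ agrees with $X$. As neither $A$ nor $B$ does so, $J$ contains cells $s\in X\setminus A$ and $t\in X\setminus B$. They are distinct, since $s\in B$.

Let $J_0=J\setminus\{s,t\}$, and call a member of $\F$ \emph{admissible} if it agrees with $X$ on $J_0$. No admissible set contains both $s$ and $t$. By minimality of $J$, some member of $\F$ agrees with $X$ on $J\setminus\{t\}$. It is an admissible set $S_s$ that contains $s$ but not $t$. In the same way there is an admissible $S_t$ that contains $t$ but not $s$.

Let $1\le c<\varphi$. Choose $\varepsilon\in(0,1)$ with $c(1+\varepsilon)<\varphi$, and put $N=\varphi/\varepsilon$. Use the weights $(N,0)$ on $J_0\cap X$, $(0,N)$ on $J_0\setminus X$, $(1,0)$ at $s$, $(\varphi,1)$ at $t$, and $(0,0)$ elsewhere. Then
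\[
V_\F(\varepsilon)\le\cost_\varepsilon(S_t)=1+\varepsilon,\qquad V_\F(2)\le\cost_2(S_s)=\varphi .
\]
Suppose that $p$ is $c$-optimal. Its level set at $\lambda=\varepsilon$ costs less than $\varphi=\varepsilon N$. This set is therefore admissible and contains $t$, so it omits $s$. The level set at $\lambda=2$ is a subset of it, and also omits $s$. Its cost is at least $1+\min(\varphi,2)=\varphi^2>c\varphi$, a contradiction.
\end{proof}

\begin{theorem}\label{th:four-sharp}
For each $c\in[1,4)$ there are a graph $G$ and data for which $K(\F_1(G))$ contains no $c$-optimal solution.
\end{theorem}
\begin{proof}
Choose $\delta>0$ with $\gamma:=c(1+\delta)^2<4$, and put $x_i=(1+\delta)^i$. Let $n$ be large and $N>\max(n/\delta,4x_n)$. The graph $G$ has vertices $z_0,\dots,z_n$ and $g_1,\dots,g_n$, and its edges join $z_j$ to $g_i$ whenever $j\le i$. Give $z_j$ the weights $(N^{-2j},0)$ and $g_i$ the weights $(0,x_i)$. For $1\le j\le n$ put $\lambda_j=N^{-2j-1}$.

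The set $\{g_j,z_0,\dots,z_j\}$ is connected, and its cost at $\lambda_j$ is at most $\lambda_j(x_j+n/N)\le\lambda_j(1+\delta)x_j$. Let $S_j$ be the level set at $\lambda_j$ of a $c$-optimal solution. Then $S_1\subseteq\dots\subseteq S_n$, and
\begin{equation}\label{eq:bid}
b(S_j)\le\cost_{\lambda_j}(S_j)/\lambda_j\le c(1+\delta)x_j=\gamma x_{j-1}<N .
\end{equation}
Omitting $z_0$ or $z_j$ would contribute at least $N$ to $\cost_{\lambda_j}(S_j)/\lambda_j$, so both lie in $S_j$. Being connected, $S_j$ contains a neighbour of $z_j$, that is, some $g_i$ with $i\ge j$.

Put $i_0=0$. While $i_k<n$, choose $i_{k+1}>i_k$ with $g_{i_{k+1}}\in S_{i_k+1}$. The sequence ends at some $i_m=n$. Let $s_k=x_{i_1}+\dots+x_{i_k}$, with $s_0=0$. By nestedness, $S_{i_k+1}$ contains $g_{i_1},\dots,g_{i_{k+1}}$. So \eqref{eq:bid} gives $s_{k+1}\le\gamma x_{i_k}$, that is,
\[
s_1\le\gamma,\qquad s_{k+1}\le\gamma(s_k-s_{k-1})\quad(1\le k<m).
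\]
The ratios $r_k=s_{k+1}/s_k$, for $1\le k<m$, lie in $(1,\gamma]$. Since $1-1/r\le r/4$ for all $r>0$, we have
\[
r_k\le\gamma(1-1/r_{k-1})\le(\gamma/4)\,r_{k-1}\qquad(2\le k<m).
\]
Thus $1<r_k\le4(\gamma/4)^k$ for $1\le k<m$, which bounds $m$ by a number $m_0$ depending only on $\gamma$. But then $(1+\delta)^n\le s_m\le4^{m_0}$, which is false for large $n$.
\end{proof}

These bounds do not rely on zero or irrational weights. If no chain is $c$-good, then each of the finitely many chains violates its bound strictly at some $\lambda$. This persists under small changes of the data, and under multiplication of all weights by a positive constant. The data can therefore be taken to be positive integer counts.

\subsection{The main theorem and its instances}
\begin{proof}[Proof of Theorem~\ref{th:main}]
By Theorem~\ref{th:reduce}, each upper bound only requires a good chain. Part (a) follows from Theorems~\ref{th:four} and~\ref{th:infinite}, and part (c) from Theorem~\ref{th:golden}. Part (d) follows from Lemma~\ref{lem:uncross} with (R1), and from Theorem~\ref{th:gap}.

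For (b), in view of (a) and Theorem~\ref{th:four-sharp}, it remains to verify the exchange property. We do so for every $\F_k(G)$. Given $A,B\in\F_k(G)$, let $B'$ be the union of those components of $B$ that meet $A$, and let $A'=A\cup B'$. Then $B'$ has at most $k$ components. So has $A'$, because each of its components contains a component of $A$. The inclusions \eqref{eq:exchange} hold by construction.
\end{proof}

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item[(i)] The best factor is exactly $\varphi$ for unimodal regression on any tree with at least three vertices or any cycle with at least four, and for monotonicity of unknown direction when $T\ge3$.
\item[(ii)] The best factor is at most $4$ for $\F_k(G)$, for every graph $G$ and every $k$. The same holds for every family closed under unions or closed under intersections, and so for quasi-concave regression in any dimension.
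\item[(iii)] There are five points in the plane for which linear decision boundaries have best factor $\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Two subtrees that meet have connected union and intersection. Two arcs that meet and do not cover the cycle are subpaths of a common path, so the same applies to them. An initial and a final segment that meet must cover $\T$, and two segments of the same kind are nested. All three families are therefore crossing. None is a lattice, since each contains two singletons whose union it does not contain. Apply Theorem~\ref{th:main}(c) and (d).

(ii) The family $\F_k(G)$ was treated above. For the other two cases take $(A',B')=(A\cup B,B)$ and $(A',B')=(A,A\cap B)$ respectively.

(iii) Take the points $u=(-1,3)$, $v=(3,-1)$, $w=(1,-5)$ and the midpoints $(u+v)/2=(1,1)$ and $(u+w)/2=(0,-1)$. Let $A$ be the set of those with positive first coordinate, and $B$ the set of those with positive second coordinate. Suppose that half-planes cut out sets $A',B'$ satisfying \eqref{eq:exchange}. Then $B'$ contains $(1,1)$ but not $v$. The complement of a half-plane is convex, so $u\in B'\subseteq A'$. Also $w\in A\subseteq A'$, and hence $(0,-1)\in A'$. This point is outside $A\cup B$, a contradiction. Apply Theorem~\ref{th:main}(a).
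\end{proof}

\section{The log-likelihood-ratio version}\label{sec:llr}
We now ask for log-likelihood-ratios, which are to be combined later with an unknown prior. Let $\sigma(w)=1/(1+e^{-w})$, with inverse $\logit$. The problem, which generalizes that of \cite[\S5]{bdp}, is as follows.
\begin{enumerate}
\item The data are normalized by class: $a_t$ is the fraction of all target trials that fall in cell $t$, and $b_t$ is the corresponding fraction of non-target trials.
\item A vector $w\in[-\infty,\infty]^T$ is feasible if $\{t:w_t>\tau\}\in\F$ for every real $\tau$. Equivalently, $\sigma(w)\in K(\F)$.
\item For an RBPSR and prior log-odds $\pi\in\mathbb{R}$, the objective is
\[
\Obj_{\rho,\pi}(w)=\sum_t\Bigl(\sigma(\pi)\,a_t\Crho\bigl(\theta_1,\sigma(w_t+\pi)\bigr)+\sigma(-\pi)\,b_t\Crho\bigl(\theta_2,\sigma(w_t+\pi)\bigr)\Bigr).
\]
\end{enumerate}
Allowing every prior does not increase the factor.

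\begin{theorem}\label{th:llr}
A feasible $w$ satisfies $\Obj_{\rho,\pi}(w)\le c\,\Obj_{\rho,\pi}(w')$ for all feasible $w'$, all RBPSRs and all $\pi\in\mathbb{R}$ if and only if $\sigma(w)$ is $c$-optimal. Consequently Theorem~\ref{th:main} and Corollary~\ref{cor:examples} hold for this problem with the same constants, and with the prior-independent solution $w=\logit\PAV(\C)$.
\end{theorem}
\begin{proof}
Put $\tau=\logit\eta-\pi$. The inequality $\sigma(w_t+\pi)>\eta$ is equivalent to $w_t>\tau$, and $\lambda(\eta)\sigma(-\pi)/\sigma(\pi)=e^\tau$. So \eqref{eq:rule} gives
\[
\Obj_{\rho,\pi}(w)=\int\frac{\sigma(\pi)}{\eta}\,\cost_{e^\tau}\bigl(\{t:w_t>\tau\}\bigr)\,\rho(d\eta).
\]
The set in the integrand is the level set of $\sigma(w)$ at $\lambda=e^\tau$. If $\sigma(w)$ is $c$-optimal, Lemma~\ref{lem:threshold} bounds this integrand by $c$ times that of any feasible $w'$. The converse is the case $\pi=0$.

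The upper bounds follow at once. For the lower bounds, take the data to be positive, as we may, and normalize them. Multiplying $a$ and $b$ by separate positive constants only rescales $\lambda$ and the costs, so it does not change which chains are $c$-good.
\end{proof}

\section{Discussion}\label{sec:discussion}
For every constraint on level sets, either PAV on a suitable chain is within a factor $4$ of optimal for all rules and priors, or no method achieves any constant. We end with some comments on what this does and does not provide.

Theorem~\ref{th:four} is stronger than the scoring rules require. A single ROC curve matches every permitted decision set to within a factor $4$ in both error rates. The chain is therefore also useful for criteria that are not linear in the error rates.

When the direction of a score is unknown, every chain consists of initial segments only or of final segments only. Corollary~\ref{cor:examples}(i) thus says that one of the two ordinary PAV fits, forward or backward, is $\varphi$-optimal against all monotonic solutions of either direction. Hu, Tian and Yang \cite{hty} ask for a loss-independent choice between these two fits with an additive guarantee against linear predictors. That is a different benchmark, and we do not settle their question.

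Corollary~\ref{cor:examples}(iii) bears on the common practice of fusing two scores linearly and then calibrating monotonically. Such solutions have half-planes as level sets, and they include the indicator vectors that serve as competitors in Lemma~\ref{lem:threshold}. No procedure of this kind is always within a constant factor of the best such solution for every rule. If convex decision regions are allowed instead, the factor $4$ becomes available.

The gaps in the range of $\kappa$ are special to constraints on level sets. For one cell with the feasible values $1/(1+R)$ and $R/(1+R)$, where $R>1$, formula \eqref{eq:mix} shows that the best factor is $R$, the worst data being $a_1=b_1$.

As in \cite{bdp}, the guarantees concern the supervised data at hand. The factors apply to the total cost, measured from zero at a perfect forecast. We make no general claim about running time, since Lemma~\ref{lem:select} calls for constrained optimization over $\F$. We have not determined which numbers in $[\varphi,4]$ occur as best factors, nor the exact worst case for quasi-concave regression in a fixed dimension $d\ge2$.

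\appendix
\section{Note on the RBPSR family}\label{app}
Definition \eqref{eq:rule} decides for the non-target when $q$ equals an atom of $\rho$. The opposite convention replaces $L_\eta(p)$ by $\{t:p_t\ge\eta\}$, which equals $L_u(p)$ for all $u$ slightly below $\eta$. Both $\cost_\lambda(A)$ and $V_\F(\lambda)$ are continuous in $\lambda$, so the criterion of Lemma~\ref{lem:threshold} is unchanged.

Point masses are not needed for the lower bounds. Suppose that $p\in K(\F)$ is not $c$-optimal. By Lemma~\ref{lem:threshold} there is $A\in\F$ for which the right-continuous function
\[
h(\eta)=\frac1\eta\Bigl(\cost_{\lambda(\eta)}\bigl(L_\eta(p)\bigr)-c\,\cost_{\lambda(\eta)}(A)\Bigr)
\]
is positive somewhere, and hence on a compact subinterval of $(0,1)$ of positive length. Take a smooth density supported in that interval, and mix it with a small positive multiple of $6\eta(1-\eta)$, against which $h$ is integrable. The resulting rule is strictly proper and bounded, has a smooth density, and satisfies $\Obj_\rho(p)>c\,\Obj_\rho(\one_A)$. So $\kappa(\F)$ is the same if only such rules are admitted.

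\begin{thebibliography}{99}
\bibitem{ayer} M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid and E.~Silverman, An empirical distribution function for sampling with incomplete information, \emph{Ann. Math. Statist.} 26 (1955), 641--647.

\bibitem{barlow} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner and H.~D. Brunk, \emph{Statistical Inference under Order Restrictions}, Wiley, 1972.

\bibitem{bk} Yu.~A. Brudny\u{\i} and N.~Ya. Krugljak, \emph{Interpolation Functors and Interpolation Spaces}, Vol.~I, North-Holland, 1991.

\bibitem{bdp} N.~Br\"ummer and J.~du~Preez, The PAV algorithm optimizes binary proper scoring rules, arXiv preprint, April 2013.

\bibitem{chrobak} M.~Chrobak, C.~Kenyon, J.~Noga and N.~E. Young, Incremental medians via online bidding, \emph{Algorithmica} 50 (2008), 455--478. Extended abstract: arXiv:cs/0504103.

\bibitem{dy} I.~Diakonikolas and M.~Yannakakis, Small approximate Pareto sets for biobjective shortest paths and other problems, \emph{SIAM J. Comput.} 39 (2009), 1340--1371.

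\bibitem{eg} J.~Edmonds and R.~Giles, A min-max relation for submodular functions on graphs, \emph{Ann. Discrete Math.} 1 (1977), 185--204.

\bibitem{ehm} W.~Ehm, T.~Gneiting, A.~Jordan and F.~Kr\"uger, Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings, \emph{J. R. Stat. Soc. Ser. B} 78 (2016), 505--562.

\bibitem{hty} L.~Hu, K.~Tian and C.~Yang, Omnipredicting single-index models with multi-index models, arXiv:2411.13083.

\bibitem{jmz} A.~I. Jordan, A.~M\"uhlemann and J.~F. Ziegel, Optimal solutions to the isotonic regression problem, arXiv:1904.04761.

\bibitem{lin} G.~Lin, C.~Nagarajan, R.~Rajaraman and D.~P. Williamson, A general approach for incremental approximation and hierarchical clustering, \emph{SIAM J. Comput.} 39 (2010), 3633--3669.

\bibitem{polonik} W.~Polonik, The silhouette, concentration functions and ML-density estimation under order restrictions, \emph{Ann. Statist.} 26 (1998), 1857--1877.

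\bibitem{schervish} M.~J. Schervish, A general method for comparing probability assessors, \emph{Ann. Statist.} 17 (1989), 1856--1879.

\bibitem{topkis} D.~M. Topkis, Minimizing a submodular function on a lattice, \emph{Oper. Res.} 26 (1978), 305--321.

\bibitem{zadrozny} B.~Zadrozny and C.~Elkan, Transforming classifier scores into accurate multiclass probability estimates, \emph{Proc. KDD} (2002), 694--699.
\end{thebibliography}

\end{document}
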